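\documentclass[a4paper,11pt]{article}

\usepackage[paper=a4paper,left=3.2cm,right=3.2cm,top=4cm,bottom=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Pigeonhole Proof of the Support Lower Bound\\
       for Approximate Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the support size of $\epsilon$-Nash equilibria in normal
form games with a fixed number $k\geq 2$ of players, $n$ strategies per
player, and payoffs in $[0,1]$. Briest, Goldberg and R\"oglin used
random games to show that for $\epsilon<1-\frac1k$, some player may
need support $\Omega(\sqrt[k-1]{\log n})$. We give a short,
self-contained proof that uses an explicit game of hide-and-seek and
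the pigeonhole principle. It yields the bound $\Omega(\log n)$, which is
stronger for $k\geq 3$, and has the optimal order when $k$ and
$0<\epsilon<1-\frac1k$ are fixed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the games considered here, each of $k$ players selects one of $n$
pure strategies, and the $k$ selections together determine a payoff in
$[0,1]$ for every player. In a {\em mixed-strategy profile} the players
select independently at random, each from her own distribution. The
{\em support} of a player is the number of pure strategies that she
uses with positive probability.

The {\em regret} of a player is the most that she can add to her
expected payoff by changing her strategy while the others keep theirs.
A profile is an {\em $\epsilon$-Nash equilibrium} if nobody's regret
exceeds $\epsilon$. The question is how small $\epsilon$ can be made
when all supports have to be small.

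\subsection{Recent work}

For two players, Daskalakis, Mehta and Papadimitriou~\cite{DMP06} reach
$\epsilon=\frac12$ with support at most 2. Support $\Omega(\log n)$ can
be necessary for $\epsilon<\frac14$, by Alth\"ofer~\cite{A94}, and
indeed for $\epsilon<\frac12$, by Feder, Nazerzadeh and
Saberi~\cite{FNS07}.

Briest, Goldberg and R\"oglin~\cite{BGR08}, and independently H\'emon,
de Rougemont and Santha~\cite{HRS08}, found that for $k$ players the
threshold is $1-\frac1k$. Support 2 always suffices to reach it. The
main theorem of~\cite{BGR08} (Theorem~3 there) says that in some games,
going below it requires support
$\Omega(\sqrt[k-1]{\log n})$.\footnote{That theorem is printed with
$\epsilon=1-\frac1k$, which would contradict the support-2 result of
the same paper. The discussion preceding it, and its proof, concern
$\epsilon<1-\frac1k$, and we read it in that way. The case $k=1$ is
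then vacuous.} Its proof draws an independent random winner for each of
the $n^k$ pure profiles. It then takes a union bound over players and
supports, chooses the support size as a function of $n$, and checks
that the failure probability tends to zero. We know of no simpler proof
in the literature. The recent work of Deng et al.~\cite{DLWZ26}, which
uses a multi-round filtering game to amplify computational hardness,
still refers to~\cite{FNS07,BGR08,HRS08} for these lower bounds.

A tournament has {\em Sch\"utte's property} if every $m$ vertices are
beaten by a common vertex. Erd\H{o}s~\cite{E63} obtained such
tournaments on $O(m^22^m)$ vertices by the probabilistic method. Graham
and Spencer~\cite{GS71} gave explicit ones using character sum
estimates, and Tyszkiewicz~\cite{T00} gave an elementary recursive
construction. This kind of domination was linked to two-player
well-supported equilibria in~\cite{DMP06}, and Anbalagan et
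al.~\cite{ANSV13,AHLNVW15} used it to bound their supports from below.

\subsection{Our Results}

For every $k\geq2$ and every $n$ we describe a game in which any
$\epsilon$-Nash equilibrium with $\epsilon<1-\frac1k$ has a player with
support greater than $(\log_2 n)/(6(k-1))$. This implies the theorem
of~\cite{BGR08}, and removes its $(k-1)$-th root. The proof needs no
random game, union bound or asymptotic estimate, and it relies on no
outside result.

There are two simplifications. The first is to decide the winner by
comparing strategies in pairs. Against opponents of support $t$, a
deviating player then has to defeat $(k-1)t$ strategies instead of
$t^{k-1}$ combinations, and the combinatorial problem no longer involves
$k$. The second is to make the comparison by rounds of hide-and-seek.
In each round the deviator can find all of the opposing strategies while
hiding from at least half of them, so the next round need only be half
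as large.

Several ingredients are borrowed. The overall plan, in which the
worst-paid player of a constant-sum game has a deviation that is sure to
win, is that of~\cite{FNS07,BGR08}. Hide-and-seek in which the seeker
searches half of the locations is Alth\"ofer's game~\cite{A94}. The
property that we need from the comparison is Sch\"utte's, so the
existence of a suitable comparison is already in~\cite{E63}. Ai and
Yi~\cite{AY26}, in a randomised construction of majority tournaments,
also build a winning vertex by choosing one part of it through
averaging, to avoid its opponents, and another part to hit them. What we
have not found elsewhere is the halving construction below, and the use
of pairwise comparisons to obtain the $k$-player bound.

\section{Details of Results}
\label{sec:results}

\subsection{Solutions with Constant Support}

We prove the lower bound within the class of games used
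in~\cite{BGR08}.

\begin{definition}
A game is {\em winner-takes-all} if every pure profile pays $1$ to a
single player, the winner, and $0$ to everybody else.
\end{definition}

\begin{theorem}
\label{thm:lower}
For all integers $k\geq2$ and $n\geq1$ there is a $k$-player
winner-takes-all game with $n$ strategies per player such that, in every
$\epsilon$-Nash equilibrium with $\epsilon<1-\frac1k$, some player has
support greater than
\[
  \frac{\log_2 n}{6(k-1)}\enspace.
\]
In particular, this support is greater than any given $t$ once
$n\geq 64^{(k-1)t}$.
\end{theorem}

\begin{proof}
By induction on $m\geq0$ we construct a nonempty set $V_m$ of size at
most $64^m$, with a relation ``beats'', such that
\begin{enumerate}
\item[(a)] if $v$ beats $w$, then $w$ does not beat $v$;
\item[(b)] for any list of at most $m$ elements, some element beats
           them all.
\end{enumerate}
Let $V_0$ consist of one element, which beats nothing. For $m\geq1$, let
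$V_m$ consist of all triples $(x,A,v)$ made up of a {\em hiding place}
$x\in\{1,\ldots,2m\}$, a {\em search set} $A\subseteq\{1,\ldots,2m\}$ of
size $m$, and a {\em tie-breaker} $v\in V_{\lfloor m/2\rfloor}$. Since
$2m\leq 2^m$, there are at most $2^m\cdot4^m\cdot64^{m/2}=64^m$ triples.
Declare that
\[
  (x,A,v)\text{ beats }(y,B,w)
  \quad\Longleftrightarrow\quad
  y\in A\ \text{ and }\ \bigl(x\notin B\text{ or $v$ beats $w$}\bigr).
\]
That is, one must find the opponent, and either stay hidden or win the
tie-break.

If two triples beat each other, then each finds the other, so their
tie-breakers beat each other. Thus (a) follows by induction. For (b),
take a list of at most $m$ triples $(y_i,B_i,w_i)$, and choose a search
set $A$ containing every $y_i$. Each $B_i$ contains half of the places,
so by the pigeonhole principle some place $x$ lies in $B_i$ for at most
$\lfloor m/2\rfloor$ indices $i$. By induction, some $v$ beats $w_i$ for
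all of those indices. Then $(x,A,v)$ beats the whole list.

Now let $m=\lfloor\frac16\log_2 n\rfloor$, so that $|V_m|\leq n$. The
strategies of each player are the elements of $V_m$, with copies added
to bring their number to $n$. A player wins if her element beats the
element of every other player. By (a) there is at most one such player;
if there is none, player 1 wins.

Consider a profile in which all supports are at most
$(\log_2 n)/(6(k-1))$. The expected payoffs add up to 1, so some player
expects at most $\frac1k$. Her $k-1$ opponents use at most $m$ elements
between them. By (b) she can switch to an element that beats all of
these, and receive 1 with certainty. Her regret is therefore at least
$1-\frac1k$.
\end{proof}

\begin{corollary}
For $k\geq2$ and $\epsilon<1-\frac1k$, no bound on the supports that is
independent of $n$ allows an $\epsilon$-Nash equilibrium in every
$k$-player game.
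\end{corollary}

For completeness we include the matching upper bound
of~\cite{BGR08,HRS08}. The argument is not new: it is their step for
adding a player (see Theorem~6 of~\cite{BGR08}), which goes back
to~\cite{DMP06}, started from a single player.

\begin{theorem}[\cite{BGR08,HRS08}]
Every $k$-player game with payoffs in $[0,1]$ has a
$(1-\frac1k)$-Nash equilibrium in which all supports are at most $2$.
\end{theorem}

\begin{proof}
For $k=1$, take a best pure strategy. For $k\geq2$, fix a pure strategy
$s$ of player 1. By induction, the resulting game among the others has a
$(1-\frac1{k-1})$-Nash equilibrium $\sigma$ with supports at most 2. Let
them play $\sigma$, and let player 1 play a pure best response to
$\sigma$ with probability $\frac1k$, and $s$ otherwise. Her regret is at
most $1-\frac1k$. A deviation by any other player gains at most
\[
  \Bigl(1-\frac1k\Bigr)\Bigl(1-\frac1{k-1}\Bigr)+\frac1k
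  =1-\frac1k\enspace.\qedhere
\]
\end{proof}

\subsection{Solutions with non-constant support}

Lipton, Markakis and Mehta~\cite{LMM03} showed that for fixed $k$ and
$\epsilon>0$, every $k$-player game with $n\geq2$ strategies per player
and payoffs in $[0,1]$ has an $\epsilon$-Nash equilibrium with all
supports $O(\log n)$, where the constant depends only on $k$ and
$\epsilon$. The lower bound of~\cite{BGR08} matches this only for $k=2$.
Theorem~\ref{thm:lower} matches it for every fixed $k\geq2$.

\begin{corollary}
Fix $k\geq2$ and $0<\epsilon<1-\frac1k$. Let $t(n)$ be the least integer
such that every $k$-player game with $n$ strategies per player and
payoffs in $[0,1]$ has an $\epsilon$-Nash equilibrium with all supports
at most $t(n)$. Then $t(n)=\Theta(\log n)$.
\end{corollary}

\section{Conclusions}

The barrier at $1-\frac1k$ already appears in games decided by pairwise
comparisons, and one elementary comparison serves for any number of
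players. We have not optimised the constant: using the tournaments of
Erd\H{o}s~\cite{E63} in place of $V_m$ replaces the 6 in
Theorem~\ref{thm:lower} by $1+o(1)$ as $n\to\infty$, although the game
is then no longer explicit. Our argument does not determine how the
necessary support depends on $k$ when the number of players grows.

\end{document}
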